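# A SHORT PROOF OF IDENTIFIABILITY UNDER ADAPTIVE MULTI-ENVIRONMENT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When actions are drawn from a known policy applied to a hidden state, the actions are themselves measurements of that state. Anonymous (2027) state that sufficiently diverse softmax policies determine the transition matrix of a latent linear-Gaussian system exactly. Their proof first asserts that equivalent models differ by an affine map, and then shows that this map is the identity. We give a proof with no affine reduction: the log-odds of the action given the observation determine the state, and a regression then determines the dynamics. Our results are: (i) a counterexample showing that the theorem is false as printed, so that its assumption on the emission must be changed; (ii) a proof of a few lines, valid for every transition matrix, when the emission is injective and does not depend on the action; and (iii) an extension, valid for every invertible transition matrix, to action-dependent emissions that are injective for each action, and to collectively observable linear-Gaussian models.

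## 1 INTRODUCTION

Decision systems often record the rule that chose each action, although the state to which the rule was applied stays hidden. The Latent Adaptive Selection Model (LASM) of Anonymous (2027), which we call the source paper, describes this situation. One latent system is run under several known softmax policies. The main result, Theorem 1 there, says that the transition matrix $B$ is identifiable once every latent direction affects some policy.

The difficulty in the original proof lies in its first step. That step declares the states of two observationally equivalent models to be affinely related because the emission is injective. No argument is given. Injectivity alone does not imply the claim, and the stated assumption is weaker than injectivity: it concerns the emissions of all actions together, while only one of them is seen at a time.

Our observation is that the step can be omitted. If the observation determines the state and does not depend on the action, then the conditional law of the action given the observation is the policy evaluated at the state. Diverse policies distinguish any two states. Equivalent models must therefore assign the same state to the same observation.

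We do not prove the printed statement in its full generality, because it is false. Our contributions are as follows.

- **A counterexample.** All the original assumptions can hold, with a noiseless analytic emission, while $B$ is not determined even up to similarity (Proposition 1).
- **A short proof.** For injective emissions that do not depend on the action, we obtain the full conclusion for every $B$ and every initial law, without smoothness (Theorem 1). This is the form $g(z)$ in which the source paper's Appendix A.1 and Algorithm 1 treat the emission.
- **Action-dependent emissions.** Applying the same idea to the next two actions identifies every invertible $B$ in two further classes of models (Theorem 2).

The proofs use only elementary probability and linear algebra, and no result of the source paper.

## 2 RELATED WORK

**Inverting choice probabilities.** Recovering latent quantities from log-odds is classical in discrete choice (Hotz & Miller, 1993). Roeder et al. (2021) use it, under a diversity condition, to identify the representations of softmax models up to a linear map. Zhou & Klindt (2026) use it for labels generated from latent variables. These arguments are the closest to ours, and the device is not new. Theorem 1 combines it with two features of the LASM: the weights are known, and all environments have the same null sets.

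**Identifiability of latent dynamics.** A common strategy is to prove affine identifiability and then remove the affine ambiguity. Tolle et al. (2026) prove the first step for Gaussian transitions with smooth injective emissions. They require the transition map to have an invertible Jacobian somewhere, which here would mean invertible $B$. Zhang et al. (2026) obtain recovery up to an orthogonal map under a Gaussian behavior policy and a spectral condition. The source paper's proof, the only earlier one we know for its theorem, needs a reduction of this kind. Ours needs none.

**Learning from logged actions.** Frandsen & Ge (2020) and Mhammedi et al. (2020) learn latent linear systems by predicting control inputs from observations. Schur (2026) uses diversity among policies when the actions are hidden. Our comparison of one-step and two-step predictions in Theorem 2 is in the spirit of the shift argument of Ho & Kalman (1966).

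## 3 PROBLEM FORMULATION

### 3.1 The Model

There are states $Z_t\in\mathbb R^d$, actions $A_t\in\{1,\dots,k\}$ and observations $X_t\in\mathbb R^p$, with $p\ge d$. In environment $e\in\{1,\dots,E\}$, the process starts from $Z_1\sim\mu_0$ and evolves by

$$A_t\sim\tau^e(\cdot\mid Z_t),\qquad X_t=g(Z_t,A_t,\eta_t),\qquad Z_{t+1}=f(Z_t,A_t,\epsilon_t). \tag{1}$$

Each noise sequence is i.i.d., and all sources of randomness are independent. We write $P^e$ for the law of the observed sequence $(A_t,X_t)_{t\ge1}$.

### 3.2 Multi-Environment Setting

The following assumptions are those of the source paper, with its numbering.

**Assumption 1 (Shared System).** The triple $(\mu_0,f,g)$ and the noise laws do not vary with $e$.

**Assumption 2 (Linear-Gaussian Dynamics).** $Z_{t+1}=BZ_t+c_{A_t}+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\Sigma_f)$ and $\Sigma_f\succ0$.

**Assumption 3 (Collective Observability).** The map $z\mapsto(g(z,a,\cdot))_{a=1}^k$ is one-to-one, and its Jacobian has rank $d$.

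**Assumption 4 (Known Softmax Policies).** $\tau^e(a\mid z)\propto\exp(w_a^{e\top}z+\beta_a^e)$, with known $w_a^e$ and $\beta_a^e$.

**Definition 1 (Policy Diversity).** Let $\Phi^e$ be the second-moment matrix of the score $\nabla_z\log\tau^e(A\mid Z)$, where $Z$ has the state distribution of environment $e$ and $A\sim\tau^e(\cdot\mid Z)$. The policies are *diverse* if $\bigcap_e\ker\Phi^e=\{0\}$.

### 3.3 Identifiability Target

**Definition 2 (Observational Equivalence).** Two models $\mathcal M,\widetilde{\mathcal M}$ with the same policies are *equivalent* if they give the same $P^e$ for every $e$.

The source theorem claims that, under Assumptions 1–4 and diversity, equivalent models have $\widetilde B=B$. It also states that the group $\mathcal G$ of invertible matrices preserving all the policies is $\{I\}$.

## 4 NON-IDENTIFIABILITY UNDER COLLECTIVE OBSERVABILITY

### 4.1 The Affine Reduction

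An injective emission does not by itself force an affine relation between states. Suppose the states are i.i.d. $\mathcal N(0,I_2)$, and let $\psi$ rotate $z$ through the angle $|z|^2$. This nonlinear diffeomorphism preserves the Gaussian law, so the emissions $z$ and $\psi(z)$ give the same law of $(X_t)$ (cf. Hyvärinen & Pajunen, 1999). Only the actions can exclude such a map. Under Assumption 3, even the actions need not force an affine relation.

### 4.2 A Counterexample

**Proposition 1 (Failure of the Printed Statement).** *For $d=p=E=6$ and $k=2$, there are diverse policies and equivalent models $\mathcal M_\lambda$, $|\lambda|<1$, that satisfy Assumptions 1–4 and have pairwise distinct transition matrices $B_\lambda$, with $B_0=0$. The models are stationary and share one noiseless analytic emission.*

*Proof sketch.* The parameter $\lambda$ couples two coordinates without changing the law of either coordinate process. Action 1 shows these two coordinates masked by the other four, as in a one-time pad (Shannon, 1949). Action 2 shows the mask. The two views together determine the state, but they never occur together, and the mask is redrawn at each step. Each policy reads a single coordinate, so no environment detects the coupling. Appendix A.1 gives the complete proof. □

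## 5 IDENTIFIABILITY FROM MULTIPLE ENVIRONMENTS

### 5.1 Two Properties of Softmax Policies

**Diverse policies separate states.** Let $W^e$ have rows $(w_a^e-w_1^e)^\top$. The log-odds of $\tau^e(\cdot\mid z)$ against action 1 equal $W^ez$ plus a known constant. If $W^ev=0$, the policy is constant along $v$, so the score is orthogonal to $v$ and $\Phi^ev=0$. Diversity therefore gives $\bigcap_e\ker W^e=\{0\}$, and hence

$$\tau^e(\cdot\mid z)=\tau^e(\cdot\mid z')\ \text{ for all }e\quad\Longrightarrow\quad z=z'. \tag{2}$$

Taking $z'=Mz$ already shows that $\mathcal G=\{I\}$.

**All environments have the same null sets.** By Assumption 1, the law of the first $T$ steps in environment $e$ has density

$$\prod_{t\le T}\frac{\tau^e(A_t\mid Z_t)}{\tau^1(A_t\mid Z_t)}>0 \tag{3}$$

with respect to their law in environment 1. On a finite horizon, "almost surely" thus means the same thing in every environment.

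### 5.2 Identifiability via Log-Odds

**Definition 3 (Decodable Emission).** An emission is *decodable* if a measurable map $h$ satisfies $h(g(z,a,\eta),a)=z$ for all $z,a,\eta$. When $g$ does not depend on $a$, we write $h(x)$. The decoder is unknown and may differ between models.

An emission $X_t=g(Z_t)$ satisfying Assumption 3 is decodable. Indeed, a continuous injection sends closed subsets of $\mathbb R^d$ to countable unions of compact sets, so its inverse is measurable. For these emissions, the next theorem contains the source theorem with no added hypothesis.

**Theorem 1 (Multi-environment Identifiability).** *Let $\mathcal M,\widetilde{\mathcal M}$ be equivalent models satisfying Assumptions 1, 2 and 4 with diverse policies. If their emissions are decodable and do not depend on the action, then $\widetilde B=B$.*

*Proof.* Regard the states $Z_t=h(X_t)$ and $\widetilde Z_t=\widetilde h(X_t)$ as functions of the same data. In each model, $A_t$ is independent of $X_t$ given the state. Computing one conditional law in both models gives

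$$\tau^e(\cdot\mid Z_t)=P^e(A_t=\cdot\mid X_t)=\tau^e(\cdot\mid\widetilde Z_t)\qquad P^e\text{-a.s.}$$

By (3), these identities hold simultaneously for all $e$, almost surely. By (2), $Z_t=\widetilde Z_t$ almost surely.

The conditional law of $Z_3$ given $(Z_2,A_2)$ therefore has mean

$$BZ_2+c_{A_2}=\widetilde BZ_2+\widetilde c_{A_2}.$$

So $(B-\widetilde B)Z_2$ almost surely lies in a finite set. But $Z_2$ has a density, being the sum of $\epsilon_1$ and an independent vector. Hence $\widetilde B=B$. □

**Remark 1.** The original proof assumes $\widetilde Z=MZ+b$, then solves for $M$ and for $b$. Implication (2) replaces both calculations. It shows, whatever the emission, that every change of coordinates preserving the policies is the identity, whether or not it is affine.

**Remark 2.** Additive noise is covered by the usual deconvolution (Khemakhem et al., 2020). Suppose $X_t=g(Z_t)+\eta_t$ with $g$ continuous and injective. Suppose also that $\eta_t$ has the same law in both models, with a characteristic function $\varphi$ that never vanishes. Dividing the characteristic function of $(A_{1:T},X_{1:T})$ by $\prod_t\varphi(s_t)$, where $s_t$ is the variable dual to $X_t$, gives that of the noiseless data. The noiseless models are thus equivalent, and Theorem 1 applies.

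### 5.3 Action-Dependent Emissions

If the emission depends on the action, $X_t$ may reveal $A_t$, and the first identity in the proof above fails. Future actions remain useful. Up to bounded errors, the log-odds of the next two actions determine $BZ_t$ and $B^2Z_t$. These errors are harmless, because a bounded linear function on $\mathbb R^d$ is zero.

**Theorem 2 (Action-Dependent Emissions).** *Let $\mathcal M,\widetilde{\mathcal M}$ be equivalent models satisfying Assumptions 1, 2 and 4 with diverse policies. Suppose each model satisfies one of the following conditions:*

*(a) its emission is decodable;*

*(b) its emission is $g(z,a,\eta)=H_az+\eta$ with $\bigcap_a\ker H_a=\{0\}$, and $\eta_t$ and $Z_1$ are Gaussian, possibly degenerate.*

*Then $(\widetilde B-B)B=0$. In particular, $\widetilde B=B$ whenever $B$ is invertible.*

*Proof.* The proof is in Appendix A.2. □

In case (b), the kernel condition is exactly Assumption 3. No single $H_a$ has to be injective, and the noise law need not be known.

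## 6 CONCLUSION

For injective emissions that do not depend on the action, exact identifiability follows from computing one conditional probability in two ways. No affine identifiability theorem is needed. Collective observability alone is insufficient, but prediction of future actions restores the conclusion for invertible $B$ in the two classes of Theorem 2. For singular $B$ in those classes, we have identified $B$ only on its range. Whether the rest of it is always determined is left open.

## A APPENDIX

### A.1 Proof of Proposition 1

*Proof.* Write $z=(u,v,n,n')\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$, and let $\delta_1,\dots,\delta_6$ be the standard basis.

**Dynamics.** Set

$$\mu_0=\mathcal N(0,I_6),\qquad c_1=c_2=0,\qquad B_\lambda=\lambda\delta_1\delta_2^\top,\qquad \Sigma_f=\operatorname{diag}(1-\lambda^2,1,1,1,1,1).$$

Then $(V_t)$, $(N_t)$ and $(N'_t)$ are independent i.i.d. standard Gaussian sequences, and

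$$U_{t+1}=\lambda V_t+\sqrt{1-\lambda^2}\,\xi_t$$

with fresh standard Gaussians $\xi_t$. The state process is stationary. For every $\lambda$, the sequence $(U_t)$ taken alone is also i.i.d. standard Gaussian.

**Policies.** Let $\tau^e(1\mid z)=\sigma(z_e)$ for $e=1,\dots,6$, where $\sigma(s)=1/(1+\exp(-s))$. Each $\Phi^e$ is a positive multiple of $\delta_e\delta_e^\top$, so the policies are diverse.

**Emission.** Put $\theta(n)=2\pi\exp(-|n|^2/2)$. For a standard Gaussian $N\in\mathbb R^2$, the variable $|N|^2/2$ is exponential with mean 1, so $\theta(N)$ is uniform on $(0,2\pi)$. Identifying $\mathbb R^6$ with $\mathbb C^3$, define

$$g(z,1)=\Big(\exp\big(i\theta(n)+i\arctan u\big),\ \exp\big(i\theta(n')+i\arctan v\big),\ 0\Big),\qquad g(z,2)=(n,n',0).$$

The value $g(z,2)$ gives $(n,n')$, and $g(z,1)$ then gives $(u,v)$. Similarly, a tangent vector annihilated by the derivative of $g(\cdot,2)$ has only $(u,v)$ components, and the derivative of $g(\cdot,1)$ is injective on such vectors. So Assumption 3 holds on all of $\mathbb R^6$.

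**Equivalence.** Fix $e$ and condition on the whole path $Y=(U_t,V_t)_{t\ge1}$. The triples $(N_t,N'_t,A_t)$ are then independent over $t$, and so are the pairs $(A_t,X_t)$. The conditional law of the $t$-th triple does not involve $\lambda$. It depends on $Y$ only through $U_t$ if $e=1$, only through $V_t$ if $e=2$, and not at all if $e\ge3$.

We claim the same for $(A_t,X_t)$. On $\{A_t=2\}$ this is clear, since $X_t=(N_t,N'_t,0)$. For the other action, the symmetry of $N_t,N'_t$ under negation and the identity $\sigma(s)+\sigma(-s)=1$ give

$$\Pr\big(A_t=1\,\big|\,Y,|N_t|,|N'_t|\big)=\begin{cases}\sigma(U_t),&e=1,\\ \sigma(V_t),&e=2,\\ 1/2,&e\ge3.\end{cases}$$

The right side does not involve the radii. Given $Y$ and $A_t=1$, the angles $\theta(N_t),\theta(N'_t)$ are therefore still independent and uniform. Thus $X_t$ is uniform on $S^1\times S^1\times\{0\}$ whatever the value of $Y$, which proves the claim.

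It follows that $P^1$ depends on $\lambda$ only through the law of $(U_t)$, that $P^2$ does so only through the law of $(V_t)$, and that $P^3,\dots,P^6$ do not depend on $\lambda$. Each of the two sequences is i.i.d. standard Gaussian for every $\lambda$. All the models are therefore equivalent. □

### A.2 Proof of Theorem 2

*Proof.* Let $\mathcal F$ be the $\sigma$-field generated by $(A_{1:2},X_{1:2})$. Call a random variable *bounded* if its norm is almost surely at most a constant. By (3), this does not depend on the environment. Each $\log\tau^e(a\mid\cdot)$ has gradient $w_a^e-\sum_b\tau^e(b\mid\cdot)w_b^e$, so it is $L$-Lipschitz with $L=2\max_{a,e}|w_a^e|$.

**Step 1: a state estimate.** In each model we construct a function $\hat Z$ of $(A_{1:2},X_{1:2})$, the same in every environment, such that

(i) $\mathbb E^e[\exp(K|Z_2-\hat Z|)\mid\mathcal F]$ is bounded for every $K>0$ and every $e$;

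(ii) $v^\top\hat Z$ is unbounded for every $v\ne0$.

In case (a), take $\hat Z=h(X_2,A_2)=Z_2$. Property (i) is trivial. Property (ii) holds because $v^\top Z_2$ is the nondegenerate Gaussian $v^\top\epsilon_1$ plus an independent variable.

In case (b), fix $(a_1,a_2)$. Let $Q$ be the joint law of $Y=(Z_1,Z_2)$ and $X_{1:2}$ when these two actions are imposed. This law is Gaussian. Hence $Y=\hat Y+\zeta$, where $\hat Y$ is affine in $X_{1:2}$ and, under $Q$, the residual $\zeta$ is Gaussian and independent of $X_{1:2}$. On the event $\{A_{1:2}=(a_1,a_2)\}$, let $\hat Z$ be the second block of $\hat Y$.

Restricted to this event, the law of $(Y,X_{1:2})$ in environment $e$ has density $\rho(Y)=\tau^e(a_1\mid Z_1)\tau^e(a_2\mid Z_2)$ with respect to $Q$. Since $\log\rho$ is $2L$-Lipschitz, Bayes' rule gives, on the event,

$$\mathbb E^e[\exp(K|\zeta|)\mid\mathcal F]=\frac{\mathbb E_Q[\exp(K|\zeta|)\,\rho(\hat Y+\zeta)\mid X_{1:2}]}{\mathbb E_Q[\rho(\hat Y+\zeta)\mid X_{1:2}]}\le\frac{\mathbb E_Q\exp((K+2L)|\zeta|)}{\mathbb E_Q\exp(-2L|\zeta|)}<\infty.$$

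There are finitely many action pairs, so (i) follows.

For (ii), suppose $v^\top\hat Z$ is bounded. Since $\rho>0$, it is bounded under each $Q$. It is also Gaussian under $Q$, and so is constant. Consequently

$$0=\operatorname{Cov}_Q(X_2,v^\top\hat Z)=\operatorname{Cov}_Q(X_2,v^\top Z_2)=H_{a_2}Sv,\qquad S=B\operatorname{Cov}(Z_1)B^\top+\Sigma_f\succ0.$$

This holds for every $a_2$, so $Sv=0$ and $v=0$.

**Step 2: predicting two actions.** For $j=1,2$, the dynamics give

$$|Z_{2+j}-B^j\hat Z|\le R:=\kappa\big(1+|Z_2-\hat Z|+|\epsilon_2|+|\epsilon_3|\big)$$

for some constant $\kappa$. The Gaussian pair $(\epsilon_2,\epsilon_3)$ is independent of $(Z_2,A_{1:2},X_{1:2})$. So (i) gives $\mathbb E^e[\exp(LR)\mid\mathcal F]\le\Gamma$ for a constant $\Gamma$, and Jensen's inequality gives $\mathbb E^e[\exp(-LR)\mid\mathcal F]\ge1/\Gamma$. Since $P^e(A_{2+j}=a\mid\mathcal F)=\mathbb E^e[\tau^e(a\mid Z_{2+j})\mid\mathcal F]$, the Lipschitz bound yields

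$$\big|\log P^e(A_{2+j}=a\mid\mathcal F)-\log\tau^e(a\mid B^j\hat Z)\big|\le\log\Gamma. \tag{4}$$

**Step 3: comparing the models.** Let $\check Z$ be the state estimate of $\widetilde{\mathcal M}$, and put $D_j=B^j\hat Z-\widetilde B^j\check Z$. The first term in (4) is the same in both models. Subtracting and passing to log-odds shows that $W^eD_j$ is bounded for every $e$. Since $\bigcap_e\ker W^e=\{0\}$, both $D_1$ and $D_2$ are bounded. So is

$$\widetilde BD_1-D_2=(\widetilde B-B)B\hat Z.$$

Applying (ii) to each row gives $(\widetilde B-B)B=0$. □
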